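\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[margin=3.65cm]{geometry}

\makeatletter
\let\c@definition\c@theorem
\let\c@lemma\c@theorem
\let\c@remark\c@theorem
\let\c@example\c@theorem
\let\c@proposition\c@theorem
\makeatother
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gfin}{\mathcal{G}^{\circ}}
\newcommand{\Cost}{\mathsf{Cost}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\out}[1]{\langle #1\rangle}

\title{Equilibria in Quantitative Reachability/Safety Games by Erasing Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  Brihaye, Bruy\`ere and De Pril proved that every turn-based
  multiplayer game on a finite graph with quantitative reachability
  and safety objectives has a finite-memory Nash equilibrium. We give
  a short, self-contained proof. Stop the game at the first repeated
  vertex, solve this finite game by backward induction, and apply the
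  resulting strategies to the history with its cycles erased. Neither
  zero-sum determinacy nor a punishment mechanism is needed. When all
  objectives are reachability objectives, the same construction gives
  finite-memory secure equilibria, for any number of players. The
  memory used may be exponential in the size of the graph.
\end{abstract}

\section{Introduction}

\paragraph{General framework.}
A system made of several interacting components can be modeled as a
game on a finite graph. Vertices are states, each component is a
player who chooses the next state at the vertices he owns, and
executions are infinite paths. When the components have goals of their
own, the stable behaviors of the system are the equilibria of the
game. Such a behavior can be implemented by finite-state controllers
if the strategies have finite memory.

\paragraph{Quantitative reachability and safety.}
We consider players of two kinds: some want an early first visit to a
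given set of vertices, and the others want a late first visit, or none
at all. The main theorem of Brihaye, Bruy\`ere and De
Pril~\cite{BBD12} says that these games always have a finite-memory
Nash equilibrium. They also obtain finite-memory secure equilibria, a
refinement introduced in~\cite{CHJ06}, for two players who both have
reachability objectives. Our purpose is to prove these results more
simply.

\paragraph{Related work.}
The proof in~\cite{BBD12} applies Kuhn's theorem to the unraveling of
the graph, cut at depth $2(|\Pi|+1)|V|$, where $\Pi$ is the set of
players and $V$ the set of vertices. It then finds a suitable cycle in
the outcome, and protects the repetition of this cycle by punishments,
some of which come from zero-sum games.

The simplest earlier proof that we know is that of Brihaye, De Pril
and Schewe~\cite{BDS13}. It sets up one quantitative zero-sum game per
player, relies on the existence of optimal positional strategies for
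both sides in each of them, and adds a mechanism that identifies and
punishes the first deviator. It applies to a wide class of costs and
needs only linear memory. Le Roux and Pauly~\cite{LP16} give a general
transfer from two-player determinacy to finite-memory Nash equilibria.
Main~\cite{M24} refines the punishment mechanism so that, in
shortest-path games, the memory size depends only on the number of
players. Kehagias~\cite{K18} proposes a short argument based on
equilibria of discounted stochastic games, but for a different model,
in which the game ends as soon as the set of any one player is
visited. For qualitative objectives, memoryless randomized equilibria
are constructed in~\cite{AMS26}.

The existence of secure equilibria with more than two players was left
open in~\cite{BBD12}. It was settled by De Pril et
al.~\cite{DFKSV14}, by an iterated elimination of actions followed by
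punishments; see also~\cite{BBDG12}.

Our two tools are classical. Backward induction is Kuhn's
theorem~\cite{Kuhn53}. Stopping a game at its first cycle, and
returning to the infinite game by erasing cycles, is the method of
Ehrenfeucht and Mycielski~\cite{EM79} for two-player zero-sum
mean-payoff games, which Aminof and Rubin~\cite{AR14} develop in
general. To our recollection, similar finite unravelings also serve
for non zero-sum games with long-run average payoffs in~\cite{A91} and
with Muller preferences in~\cite{PS09}.

\paragraph{Our contribution.}
We observe that, for reachability and safety costs, erasing cycles
turns \emph{every} Nash equilibrium of the first-cycle game into a
Nash equilibrium of the infinite game, with no further adjustment. The
reason is that a cycle cannot help a deviating player. A reachability
player would have arrived earlier without it. A safety player who
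closes a cycle before meeting his bad set already has the best
possible cost in the finite game. We have not found this argument in
the literature.

The resulting proof has no zero-sum game, no punishment function and
no depth to estimate. It uses only backward induction, whose proof we
include. The same construction yields the other theorems
of~\cite{BBD12}, in slightly stronger forms:
\begin{itemize}
\item reachability games with any number of players have finite-memory
  secure equilibria;
\item every Nash equilibrium, and every secure equilibrium of a
  two-player reachability game, can be replaced by a finite-memory one
  with the same costs;
\item Nash equilibria with finite memory still exist when edges carry
  non-negative real costs, one per player, and so do secure equilibria
  with finite memory in reachability games with positive costs.
\end{itemize}
What we claim as new is the proof. We do not improve the memory bounds
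of~\cite{BDS13,M24}: our strategies store a simple path of the graph.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} introduces the games and their first-cycle
versions. The main theorem is proved in Section~\ref{sub:exist}, and
the rest of Section~\ref{sec:NE} deals with the preservation of costs.
Section~\ref{sec:SE} treats secure equilibria, and
Section~\ref{sec:ext} costs on edges.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions}

\begin{definition}
  A \emph{quantitative reachability/safety game}~$\G$, or simply a
  \emph{game}, consists of
  \begin{itemize}
  \item a finite set~$\Pi$ of players, split into reachability
    players~$\Pi_r$ and safety players~$\Pi_s$;
  \item a finite directed graph $(V,E)$ in which every vertex has a
    successor, an initial vertex~$v_0$, and a partition
    $(V_i)_{i\in\Pi}$ of~$V$;
  \item a set $F_i\subseteq V$ for each player~$i$: his goal set if
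    $i\in\Pi_r$, his bad set if $i\in\Pi_s$.
  \end{itemize}
  It is a \emph{reachability game} if $\Pi_s=\emptyset$.
\end{definition}

\emph{Plays} are the infinite paths from~$v_0$, and \emph{histories}
are the finite ones. We write $|h|$ for the number of edges of a
history~$h$, and $\last(h)$ for its last vertex. For a play or history
$p=p_0p_1\ldots$, let
\[
  t_i(p)=\min\{l \mid p_l\in F_i\},\qquad
  \Cost_i(p)=\begin{cases}
    t_i(p) & \text{if } i\in\Pi_r,\\
    -t_i(p) & \text{if } i\in\Pi_s,
  \end{cases}
\]
where $\min\emptyset=+\infty$. Players minimize their costs. The
\emph{cost profile} of~$p$ is $\Cost(p)=(\Cost_i(p))_{i\in\Pi}$. Note
that
\begin{equation}\label{eq:prefix}
  \text{if $p$ is a prefix of $q$, then $t_i(p)\ge t_i(q)$, with
    equality when $p$ visits $F_i$.}
\end{equation}

A \emph{(strategy) profile}~$\sigma$ maps each history~$h$ to a
successor of $\last(h)$. The \emph{strategy}~$\sigma_i$ of player~$i$
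is its restriction to the histories ending in~$V_i$. A play or history
is \emph{consistent} with~$\sigma_i$ if $v=\sigma(h)$ for each of its
prefixes~$hv$ with $\last(h)\in V_i$. It is consistent
with~$\sigma_{-j}$ if it is consistent with~$\sigma_i$ for all
$i\neq j$. The \emph{outcome}~$\out{\sigma}$ is the play consistent
with every~$\sigma_i$. The plays consistent with~$\sigma_{-j}$ are
exactly the outcomes that player~$j$ can obtain by changing his own
strategy. A profile is \emph{finite-memory} if a finite automaton
reading~$h$ can output~$\sigma(h)$.

\begin{definition}\label{def:NE}
  A profile~$\sigma$ is a \emph{Nash equilibrium} if
  $\Cost_j(\out{\sigma})\le\Cost_j(\pi)$ for every player~$j$ and
  every play~$\pi$ consistent with~$\sigma_{-j}$.
\end{definition}

\subsection{Unraveling up to the First Cycle}

A history is \emph{simple} if it repeats no vertex. A \emph{lasso} is
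a history~$hv$ such that $h$ is simple and $v$ occurs in~$h$. Exactly
one prefix of each play is a lasso; we call it the \emph{first lasso}
of the play.

The simple histories and the lassos form a finite tree whose leaves
are the lassos. The \emph{first-cycle game}~$\Gfin$ is played on this
tree. Its profiles are defined on simple histories only, its plays are
the lassos, and the costs are given by the formula above. Outcomes and
equilibria of~$\Gfin$ are defined as for~$\G$. For a profile~$\sigma$
of~$\Gfin$ and a node~$p$ of the tree, $\out{\sigma}_p$ denotes the
lasso reached by following~$\sigma$ from~$p$. If $p$ is consistent
with~$\sigma_{-j}$, then so is~$\out{\sigma}_p$.

We define the \emph{erasure}~$[h]$ of a history~$h$ by $[v_0]=v_0$ and
\[
  [hv]=\text{the shortest prefix of $[h]v$ that ends in $v$.}
\]
Thus each cycle is deleted when it closes; for instance
$[ABCBD]=ABD$. By induction, $[h]$ is a simple history with the same
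last vertex as~$h$. Moreover $[h]=h$ if $h$ is simple, and
$|[h]|<|h|$ otherwise.

\begin{definition}
  The \emph{lift} of a profile~$\sigma$ of~$\Gfin$ is the
  profile~$\tau$ of~$\G$ given by $\tau(h)=\sigma([h])$.
\end{definition}

A lift is finite-memory: $[h]$ takes finitely many values, and $[hv]$
is determined by $[h]$ and~$v$.

\section{Nash Equilibria}\label{sec:NE}

\subsection{Existence of a Nash Equilibrium}\label{sub:exist}

\begin{theorem}[\cite{BBD12}]\label{thm:NE}
  Every quantitative reachability/safety game has a finite-memory Nash
  equilibrium.
\end{theorem}

Kuhn's theorem provides an equilibrium of~$\Gfin$, and
Proposition~\ref{prop:NE} below shows that its lift is an equilibrium
of~$\G$.

\begin{theorem}[Kuhn~\cite{Kuhn53}]\label{thm:kuhn}
  Give each player~$i$ a total preorder~$\precsim_i$ on lassos. Then
  $\Gfin$ has a profile~$\sigma$ such that $\mu\precsim_j\out{\sigma}$
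  for every player~$j$ and every lasso~$\mu$ consistent
  with~$\sigma_{-j}$.
\end{theorem}

\begin{proof}
  Define $\sigma$ on the simple histories~$p$ in order of decreasing
  length: if $\last(p)\in V_i$, let $\sigma(p)$ be a successor~$v$ for
  which $\out{\sigma}_{pv}$ is $\precsim_i$-greatest. For each
  prefix~$pv$ of~$\mu$ we have $\out{\sigma}_{pv}=\out{\sigma}_p$ if
  $\last(p)\notin V_j$, and $\out{\sigma}_{pv}\precsim_j\out{\sigma}_p$
  otherwise. Hence
  $\mu=\out{\sigma}_\mu\precsim_j\out{\sigma}_{v_0}=\out{\sigma}$. \qed
\end{proof}

\begin{proposition}\label{prop:NE}
  The lift of a Nash equilibrium of~$\Gfin$ is a Nash equilibrium
  of~$\G$ with the same cost profile.
\end{proposition}

The proof uses two ways of passing from~$\G$ to~$\Gfin$: stopping at
the first cycle, and erasing all cycles. Both preserve consistency.

\begin{lemma}\label{lem:cons}
  Let $\tau$ be the lift of~$\sigma$, and let $i$ be a player.
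  \begin{enumerate}
  \item[(a)] If a play is consistent with~$\tau_i$, then its first
    lasso is consistent with~$\sigma_i$.
  \item[(b)] If a history~$h$ is consistent with~$\tau_i$, then $[h]$
    is consistent with~$\sigma_i$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Part~(a) holds because $\tau$ and $\sigma$ agree on simple
  histories. For~(b), we use induction. Let $hv$ be consistent
  with~$\tau_i$, so that $[h]$ is consistent with~$\sigma_i$. If $[h]$
  ends in~$V_i$, then so does~$h$, and $v=\tau(h)=\sigma([h])$. Hence
  $[h]v$ is consistent with~$\sigma_i$, and so is its prefix~$[hv]$.
  \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:NE}]
  Let $\sigma$ be a Nash equilibrium of~$\Gfin$ with
  outcome~$\lambda$, and let $\tau$ be its lift, with outcome~$\rho$.
  Apply Lemma~\ref{lem:cons} to all the players. By~(a), $\rho$ begins
  with~$\lambda$. By~(b), $[h]$ is a prefix of~$\lambda$ for every
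  prefix~$h$ of~$\rho$, so $\rho$ visits no vertex outside~$\lambda$.
  Therefore $\Cost(\rho)=\Cost(\lambda)$.

  Now let $\pi$ be a play consistent with~$\tau_{-j}$. We show that
  $\Cost_j(\lambda)\le\Cost_j(\pi)$.

  \emph{Case $j\in\Pi_s$.} By~(a), the first lasso~$\mu$ of~$\pi$ is
  consistent with~$\sigma_{-j}$. Since $\sigma$ is an equilibrium,
  and by~\eqref{eq:prefix},
  \[
    t_j(\lambda)\ \ge\ t_j(\mu)\ \ge\ t_j(\pi).
  \]

  \emph{Case $j\in\Pi_r$.} We may assume that $\pi$ visits~$F_j$. Let
  $h$ be its shortest prefix ending in~$F_j$. Then $[h]$ also ends
  in~$F_j$, and by~(b) it is consistent with~$\sigma_{-j}$. Since
  $\sigma$ is an equilibrium,
  \begin{equation}\label{eq:chain}
    t_j(\lambda)\ \le\ t_j\bigl(\out{\sigma}_{[h]}\bigr)\ \le\ |[h]|
    \ \le\ |h|\ =\ t_j(\pi).
  \end{equation}
  In both cases $\Cost_j(\rho)=\Cost_j(\lambda)\le\Cost_j(\pi)$. \qed
\end{proof}

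\begin{proof}[of Theorem~\ref{thm:NE}]
  Apply Theorem~\ref{thm:kuhn}, each player preferring the lassos that
  cost him less. This gives a Nash equilibrium of~$\Gfin$. Its lift is
  finite-memory, and is a Nash equilibrium of~$\G$ by
  Proposition~\ref{prop:NE}. \qed
\end{proof}

The following example, taken from~\cite{BBD12}, shows why the first
cycle is a better place to stop than a fixed depth.

\begin{example}
  Two reachability players start at~$A$. Player~1 moves from~$A$ to
  $A$ or~$B$, and player~2 moves from~$B$ to $C$ or~$D$. The remaining
  edges are $D\to D'$ and loops on $C$ and~$D'$. Let $F_1=\{C\}$ and
  $F_2=\{D'\}$. If the unraveling is cut at depth $d\ge2$, then
  $A^{d-1}BC$ is an equilibrium outcome, because player~2 has no time
  left to reach~$D'$. No equilibrium outcome of~$\G$ visits~$C$, so
  this equilibrium cannot be extended as it stands. In~$\Gfin$ the
  lassos are $AA$, $ABCC$ and $ABDD'D'$. The first and the third are
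  the equilibrium outcomes, and they lift to $A^\omega$ and
  $ABD(D')^\omega$.
\end{example}

\subsection{Finite Memory with the Same Costs}\label{sub:same}

The \emph{type} of a profile is the set of players~$i$ such that its
outcome visits~$F_i$. It is shown in~\cite{BBD12} that, in
reachability games, finite memory suffices for every type of Nash
equilibrium. We preserve the whole cost profile, and hence the type.

\begin{theorem}\label{thm:NEsame}
  For every Nash equilibrium of a quantitative reachability/safety
  game, there is a finite-memory Nash equilibrium with the same cost
  profile.
\end{theorem}

The idea is to postpone the first cycle by means of a clock. Let
$\sigma$ be a profile of~$\G$ with outcome~$\rho$, and choose
$N\in\mathbb{N}$ at least as large as every finite~$t_i(\rho)$. The
game~$\G_N$ has vertex set $V\times\{0,\dots,N\}$ and initial vertex
$(v_0,0)$. It has an edge from $(u,k)$ to $(v,\min(k+1,N))$ whenever
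$(u,v)\in E$. The owner of a vertex and its membership in~$F_i$ are
read from the first component.

The clock is determined by the history, so we may identify the plays,
profiles and equilibria of~$\G_N$ with those of~$\G$. A finite-memory
profile of~$\G_N$ is finite-memory in~$\G$, as the clock can be stored
in the memory. Every lasso of~$\G_N$ has more than $N$ edges. Let
$\sigma^\circ$ be the restriction of~$\sigma$ to the first-cycle
game~$\Gfin_N$ of~$\G_N$. Its outcome is the first lasso of~$\rho$
in~$\G_N$, which has cost profile $\Cost(\rho)$ by the choice of~$N$.

\begin{lemma}\label{lem:clock}
  For every lasso~$\mu$ of~$\G_N$ consistent with~$\sigma^\circ_{-j}$,
  there is a play~$\pi$ consistent with~$\sigma_{-j}$ such that, for
  every player~$i$,
  \[
    t_i(\pi)\le t_i(\mu),\qquad\text{and}\qquad
    t_i(\mu)>t_i(\rho)\ \Rightarrow\ t_i(\pi)>t_i(\rho).
  \]
\end{lemma}

\begin{proof}
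  Continue $\mu$ according to~$\sigma$ to get~$\pi$. The first claim
  is~\eqref{eq:prefix}. If $t_i(\mu)>t_i(\rho)$, then $t_i(\rho)$ is
  finite, so $t_i(\rho)\le N<|\mu|$. Up to position $t_i(\rho)$, the
  play~$\pi$ therefore coincides with~$\mu$ and avoids~$F_i$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:NEsame}]
  Let $\sigma$ be a Nash equilibrium. Suppose that a lasso~$\mu$
  consistent with~$\sigma^\circ_{-j}$ has
  $\Cost_j(\mu)<\Cost_j(\rho)$. The play~$\pi$ of
  Lemma~\ref{lem:clock} then has $\Cost_j(\pi)<\Cost_j(\rho)$, by the
  first claim if $j\in\Pi_r$ and by the second if $j\in\Pi_s$. This is
  impossible, so $\sigma^\circ$ is a Nash equilibrium of~$\Gfin_N$.
  Apply Proposition~\ref{prop:NE} to~$\G_N$. \qed
\end{proof}

\section{Secure Equilibria}\label{sec:SE}

In this section $\G$ is a reachability game, so $\Cost_i=t_i$. In a
secure equilibrium, no player can lower his own cost, nor keep it
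while harming some opponent and helping none. For cost profiles $x$
and~$y$, write $x\prec_j y$ if
\[
  y_j<x_j,\qquad\text{or}\qquad
  y_j=x_j,\quad y\ne x\quad\text{and}\quad y_i\ge x_i\text{ for all }i.
\]

\begin{definition}
  A profile~$\sigma$ is a \emph{secure equilibrium} if there are no
  player~$j$ and play~$\pi$ consistent with~$\sigma_{-j}$ such that
  $\Cost(\out{\sigma})\prec_j\Cost(\pi)$.
\end{definition}

This is the notion of~\cite{BBD12} for two players, and
of~\cite{BBDG12,DFKSV14} in general. It applies to~$\Gfin$ with lassos
in place of plays. Secure equilibria are Nash equilibria.

\begin{theorem}\label{thm:SE}
  Every quantitative reachability game, with any number of players,
  has a finite-memory secure equilibrium.
\end{theorem}

We use the same lift as before.

\begin{proposition}\label{prop:SE}
  In a reachability game, the lift of a secure equilibrium of~$\Gfin$
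  is a secure equilibrium of~$\G$ with the same cost profile.
\end{proposition}

\begin{proof}
  Let $\sigma$ be a secure equilibrium of~$\Gfin$ with
  outcome~$\lambda$. By Proposition~\ref{prop:NE}, its lift~$\tau$ is
  a Nash equilibrium with cost profile $\Cost(\lambda)$. Suppose that
  $\Cost(\lambda)\prec_j\Cost(\pi)$ for a play~$\pi$ consistent
  with~$\tau_{-j}$. As $\tau$ is a Nash equilibrium, this means that
  $t_j(\pi)=t_j(\lambda)$ and that $t_i(\pi)\ge t_i(\lambda)$ for
  all~$i$, with at least one strict inequality.

  Let $\mu$ be the first lasso of~$\pi$. By~\eqref{eq:prefix},
  $t_i(\mu)\ge t_i(\pi)$ for all~$i$. We claim that
  $t_j(\mu)=t_j(\pi)$. This is clear if $t_j(\pi)=+\infty$. Otherwise
  the two ends of~\eqref{eq:chain} are equal, so $|[h]|=|h|$ for the
  shortest prefix~$h$ of~$\pi$ ending in~$F_j$. Then $h$ is simple,
  hence a prefix of~$\mu$, and the claim follows.

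  Thus $\Cost(\lambda)\prec_j\Cost(\mu)$. But $\mu$ is consistent
  with~$\sigma_{-j}$ by Lemma~\ref{lem:cons}(a), and $\sigma$ is
  secure, a contradiction. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:SE}]
  Let $\Pi=\{1,\dots,n\}$. Player~$j$ ranks a lasso with cost
  profile~$x$ by the tuple $(-x_j,x_1,\dots,x_n)$, preferring
  lexicographically larger tuples. If $x\prec_j y$, he strictly
  prefers $y$ to~$x$. The profile given by Theorem~\ref{thm:kuhn} is
  therefore a secure equilibrium of~$\Gfin$. Apply
  Proposition~\ref{prop:SE}. \qed
\end{proof}

For two players, the clock again lets us prescribe the costs.

\begin{theorem}\label{thm:SEsame}
  For every secure equilibrium of a two-player quantitative
  reachability game, there is a finite-memory secure equilibrium with
  the same cost profile.
\end{theorem}

\begin{proof}
  Let $\sigma$ be a secure equilibrium, and keep the notation of
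  Section~\ref{sub:same}. We saw there that $\sigma^\circ$ is a Nash
  equilibrium of~$\Gfin_N$. If it is not secure, then, up to
  exchanging the players, some lasso~$\mu$ consistent
  with~$\sigma^\circ_{2}$ has $t_1(\mu)=t_1(\rho)$ and
  $t_2(\mu)>t_2(\rho)$. Lemma~\ref{lem:clock} gives a play~$\pi$
  consistent with~$\sigma_2$ such that $t_1(\pi)\le t_1(\rho)$ and
  $t_2(\pi)>t_2(\rho)$. Then $\Cost(\rho)\prec_1\Cost(\pi)$, a
  contradiction. So $\sigma^\circ$ is secure, and we apply
  Proposition~\ref{prop:SE} to~$\G_N$. \qed
\end{proof}

\section{Extension of the Model: Costs on Edges}\label{sec:ext}

Give each player~$i$ a function $w_i:E\to\mathbb{R}_{\ge0}$, and let
$w_i(h)$ be its sum over the edges of a history~$h$. Redefine $t_i(p)$
as $w_i(h)$, where $h$ is the shortest prefix of~$p$ ending in~$F_i$,
and as $+\infty$ if there is no such prefix. Costs and equilibria are
defined from~$t_i$ as before. Part~(i) below is proved in~\cite{BBD12}
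for reachability games with positive costs.

\begin{theorem}\label{thm:weights}
  \begin{enumerate}
  \item[(i)] Every reachability/safety game with non-negative costs on
    edges has a finite-memory Nash equilibrium.
  \item[(ii)] Every reachability game with positive costs on edges has
    a finite-memory secure equilibrium.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Property~\eqref{eq:prefix} still holds. The proofs of
  Theorems~\ref{thm:NE} and~\ref{thm:SE} use lengths of histories to
  measure costs only through~\eqref{eq:chain}, which becomes
  \[
    t_j(\lambda)\ \le\ t_j\bigl(\out{\sigma}_{[h]}\bigr)\ \le\ w_j([h])
    \ \le\ w_j(h)\ =\ t_j(\pi).
  \]
  The second inequality holds because $w_j\ge0$ and the first visit
  of~$\out{\sigma}_{[h]}$ to~$F_j$ occurs within~$[h]$. The third
  holds because $w_j\ge0$ and $[h]$ arises from~$h$ by deleting
  cycles. This proves~(i). If $w_j>0$, the third inequality is strict
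  unless $h$ is simple, which is what the proof of
  Proposition~\ref{prop:SE} needs. This proves~(ii). \qed
\end{proof}

\section{Conclusion and Perspectives}

One formula, $\tau(h)=\sigma([h])$, carries the equilibria of the
first-cycle game to the infinite game. It works for Nash equilibria
with reachability and safety objectives, and for secure equilibria
with reachability objectives. Since the resulting costs are those of a
lasso, every first visit on the outcomes built for
Theorems~\ref{thm:NE} and~\ref{thm:SE} occurs within $|V|-1$ steps.

The automaton that implements~$\tau$ has one state per simple history.
It would be interesting to know whether ties in the backward induction
can be broken so that polynomially many states suffice. Our argument
also leaves aside subgame perfect equilibria, and secure equilibria in
which safety and reachability players are mixed.

\end{document}
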